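\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{rd}
\allowdisplaybreaks

\title{\bf Zeroth-Order Finite Sums: Variance Reduction and Low Hessian Trace Do Not Combine in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many exact component values are needed to minimize $\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2$ over $\R^d$. Each $f_i$ is convex, and its Hessian is dominated by an unknown matrix of norm at most $L$ and trace at most $\tau$. Katyusha-type variance reduction uses $\tilde O(nd+d\sqrt{nL/\mu})$ values. Accelerated random search on the full sum uses $\tilde O(nd+n\sqrt{d\tau/\mu})$. The two methods exploit different structure, and an algorithm with both savings would use only $\tilde O(nd+\sqrt{nd\tau/\mu})$ values. We prove that no such algorithm exists. Let $\varrho=\min\{\sqrt{L/(n\mu)},\sqrt{\tau/(d\mu)}\}$. If $d\ge\max\{100,n\varrho^5\}$, every randomized algorithm needs $\tilde\Omega(nd(1+\varrho))$ values to halve the initial error. In this range, the better of the two methods is therefore minimax optimal up to logarithmic factors. In particular, variance reduction then gives no polynomial gain under a trace bound alone, and components of effective rank $d/n$ are as hard as components of full rank.
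\end{abstract}

\section{Introduction}

A zeroth-order (ZO) method sees only function values. For a single $L$-smooth and $\mu$-strongly convex function on $\R^d$, accelerated random search needs $O(d\sqrt{L/\mu}\ln(1/\epsilon))$ of them~\cite{NS}. Zhang and Tang~\cite{ZT} obtained this bound for composite problems by applying the variance reduction of Katyusha~\cite{AZ} to the random directions, and they proposed finite sums as a next step. Two lines of work suggest what the complexity of a finite sum might be.

The first line exploits the sum. Sampling components and correcting them with stored gradient information replaces the factor $n$ in front of $\sqrt{L/\mu}$ by $\sqrt n$~\cite{AZ}. Variance-reduced ZO methods for convex finite sums are developed in~\cite{COL,ZIVR,AIVR}.

The second line exploits the spectrum. A random direction sees the average curvature rather than the largest curvature, so that $dL$ can be replaced by the trace of the Hessian; see~\cite{YYFL,TraceNorm,PTJ}. Low effective rank has been proposed as the reason why ZO methods can fine-tune large language models~\cite{MeZO}, and variance reduction is used in the same application~\cite{MeZOSVRG}. The first idea saves up to $\sqrt n$ and the second up to $\sqrt d$. It is natural to ask whether the savings multiply.

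Existing lower bounds do not answer this question. The first-order bound of Woodworth and Srebro~\cite{WS} contains no factor $d$. Lower bounds that capture this factor for exact function values are recent: see~\cite{Kerger,ZZQL} for Lipschitz objectives and~\cite{WuA,WuB,Dorn} for smooth ones. They concern a single function. Peng, Tang and Jia~\cite{PTJ} prove lower bounds under a trace condition, for deterministic nonconvex optimization. For our question it is not enough to put a hard function into each component, because a component of low trace is easy by itself. The difficulty has to come from the interaction of the components.

\subsection{Our Contributions}

We consider convex finite sums with the regularizer $\frac\mu2\|x\|^2$, whose component Hessians are dominated by matrices of norm at most $L$ and trace at most $\tau$. Put
\begin{equation}\label{eq:rho}
\varrho=\min\Big\{\sqrt{L/(n\mu)},\ \sqrt{\tau/(d\mu)}\Big\}.
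\end{equation}
\begin{itemize}
\item For $d\ge\max\{100,n\varrho^5\}$, we show that the randomized query complexity is
\[
\tilde\Theta\Big(nd+\min\big\{d\sqrt{nL/\mu},\ n\sqrt{d\tau/\mu}\big\}\Big).
\]
The upper bound comes from standard methods, and our contribution is the lower bound. It allows exact real answers, arbitrary adaptive queries in $\R^d$ and unlimited computation. For $100\le d<n\varrho^5$ we prove the lower bound with $(d/n)^{1/5}$ in place of $\varrho$, and we do not determine the complexity there.

\item We develop a way to charge about $nd$ queries for each link of a hard chain of functions. Passing a link requires a weak estimate of a product of random matrices applied to a fresh vector, and the columns of these matrices are divided among the components. All links use the same matrices, which keeps the trace small. We show that this reuse gives the algorithm almost no advantage.
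\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB=\tr(A^\top B)$. Also $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\ln d$ and $\ln(1/\epsilon)$.

\section{Problem Formulation}

The problem is
\begin{equation}\label{eq:problem}
F^*=\min_{x\in\R^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac\mu2\|x\|^2 .
\end{equation}
A query is a pair $(i,x)\in[n]\times\R^d$, and its answer is the real number $f_i(x)$. An algorithm chooses its queries and its output as measurable functions of a random seed and the previous answers. It knows $n,d$ and the positive numbers $L,\tau,\mu$.

\begin{assumption}\label{as}
\begin{enumerate}
\item Each $f_i$ is convex and differentiable, and there is a matrix $M_i\succeq0$ such that
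\[
f_i(y)\le f_i(x)+\ip{\nabla f_i(x)}{y-x}+\tfrac12(y-x)^\top M_i(y-x)\qquad\forall x,y\in\R^d.
\]
\item $\|M_i\|\le L$ and $\tr M_i\le\tau$ for every $i$.
\item $F(0)-F^*\ge1$.
\end{enumerate}
\end{assumption}

The matrices $M_i$ are not given to the algorithm. We call $\tau/L$ the \emph{effective rank}. The third item only fixes a scale, so that a finite-difference radius can be chosen in advance.

Let $Q_\epsilon$ be the least $Q$ such that some algorithm with at most $Q$ queries returns, on every instance satisfying Assumption~\ref{as}, a point $\hat x$ with
\begin{equation}\label{eq:goal}
F(\hat x)-F^*\le\epsilon\,(F(0)-F^*)
\end{equation}
with probability at least $2/3$. A lower bound on $Q_\epsilon$ also applies to every larger class. Examples are classes with general regularizers, or with norm and trace bounds imposed on the Hessian at each point separately.

\subsection{The Gap Between Two Speedups}

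Accelerated gradient descent with full finite-difference gradients uses $\tilde O(nd+nd\sqrt{L/\mu})$ queries. The two improvements described in the introduction give the following bounds. We claim no novelty for them, and include a proof for completeness.

\begin{proposition}\label{prop}
For $\epsilon\in(0,1/2]$,
\[
Q_\epsilon=O\Big(\big(nd+d\sqrt{nL/\mu}\big)\ln\tfrac1\epsilon\Big)
\qquad\text{and}\qquad
Q_\epsilon=O\Big(\big(nd+n\sqrt{d\tau/\mu}\big)\ln\tfrac1\epsilon\Big).
\]
Equivalently, $Q_\epsilon=O(nd(1+\varrho)\ln(1/\epsilon))$.
\end{proposition}

A typical step of the first method examines one component in all directions. A step of the second examines all components in one direction. One may hope that sampling one component and one direction, with suitable control variates, gives
\begin{equation}\label{eq:hope}
\tilde O\big(nd+\sqrt{nd\tau/\mu}\big).
\end{equation}
This expression agrees with the first bound when $\tau=dL$ and with the second when $n=1$. We will see that it fails between these two cases.

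\section{Our Construction}\label{sec:construction}

Fix integers $m$, $n\ge1$ and $d\ge100$ with $d\ge nm^5\ln d$. In the construction and its analysis, $m$ exceeds a sufficiently large absolute constant $m_0$, and $o(1)$ refers to $m\to\infty$, uniformly in $n$ and $d$. Set
\begin{gather*}
\ell=\big\lceil\tfrac18\log_6m\big\rceil+1,\qquad k=\Big\lfloor\frac{d}{(\ell+1)n}\Big\rfloor,\qquad p=nk,\\
R=600\,m^{3/2}\ell^2,\qquad\lambda=\frac1{54000\,m^2\ell^3},\qquad\sigma=\frac{\ell\,6^\ell}{\sqrt k}.
\end{gather*}
Since $6^\ell\le36m^{1/8}$ and $k\ge m^5\ln d/(2\ell+2)$, we have $\sigma^2R^2\ln d=O(\ell^7m^{-7/4})$. For large $m$, therefore,
\begin{equation}\label{eq:small}
\sigma^2R^2\ln d\le m^{-3/2},\qquad\max\{3^{\ell+1},3R,1/\lambda\}\le d,\qquad 2\le\ell\le\ln d.
\end{equation}
Split the first $(\ell+1)p$ coordinates of $x\in\R^d$ into layers $x^0,\dots,x^\ell\in\R^p$. Split each layer into blocks $x^l_1,\dots,x^l_n\in\R^k$. The instance has three ingredients, and all random objects drawn below are independent.

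\paragraph{The line.}
Let $\gamma$ be the law of a $p\times k$ matrix with independent $\mathcal N(0,1/p)$ entries. Draw $U_{l,i}\sim\gamma$ for $l\in[\ell]$ and $i\in[n]$, and put $U_l=[U_{l,1},\dots,U_{l,n}]\in\R^{p\times p}$. Define positive semidefinite matrices $H_{l,i}$ and $H_i$ by
\[
x^\top H_{l,i}x=\|x^{l-1}_i-U_{l,i}^\top x^l\|^2,\qquad H_i=\sum_{l=1}^\ell H_{l,i}.
\]
Each $H_i$ has rank at most $\ell k\le d/n$. Together they give the quadratic
\[
q(x)=\frac12\sum_ix^\top H_ix=\frac12\sum_l\|x^{l-1}-U_l^\top x^l\|^2 .
\]
If $q(x)=0$, then $\ip a{x^0}=\ip{U_\ell\cdots U_1a}{x^\ell}$ for every $a\in\R^p$.

\paragraph{The chain.}
Draw $a_1,\dots,a_m\sim\mathcal N(0,I_p/p)$. We need a rounded version $b_j$ of $U_\ell\cdots U_1a_j$. Let
\[
\mathcal G=d^{-20}\mathbb Z\cap[-d^2,d^2],\qquad B=\ln|\mathcal G|\le23\ln d,
\]
and let $\rd$ round each coordinate to a nearest point of $\mathcal G$. Define
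\begin{equation}\label{eq:b}
\tilde w^0=a_j,\qquad\tilde w^l=\sum_{i=1}^n\rd\big(U_{l,i}\tilde w^{l-1}_i\big),\qquad b_j=\tilde w^\ell .
\end{equation}
Let $\mathcal U$ be the event that $\|U_l\|\le3$ for all $l$ and $\|a_j\|\le2$ for all $j$. It has probability $1-o(1)$ by the Gaussian estimates recalled in the Appendix. On $\mathcal U$, induction shows that all numbers rounded in~\eqref{eq:b} lie in $[-d^2,d^2]$, and that each layer at most triples the error and adds $n\sqrt p\,d^{-20}$. The final error is at most $d^{-17}$. Hence, on $\mathcal U$,
\begin{equation}\label{eq:round}
\|b_j-U_\ell\cdots U_1a_j\|\le\frac1{24R}.
\end{equation}

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $j\in[m]$ put
\begin{align*}
g_j(x)&=\frac12\sum_{s=1}^{j-1}\big(\ip{b_s}{x^\ell}-\ip{a_{s+1}}{x^0}-1\big)_+^2,\\
G_j(x)&=\chi(\|x\|/R)\,g_j(x)+C_1(\|x\|-R)_+^2-\ip{a_1}{x^0}.
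\end{align*}
The absolute constant $C_1\ge1$ will be chosen to make $G_m$ convex. Chains of random directions in which later links are locally invisible are a standard device~\cite{NY,WS}. Here, revealing $a_j$ does not by itself allow the algorithm to activate the next link. It must also find a vector correlated with $b_j$.

\paragraph{The mask.}
Let $N_1,\dots,N_n$ be $d\times d$ matrices with independent $\mathcal N(0,1)$ entries, and let $\nu=d^{-6}$. The hard instance is~\eqref{eq:problem} with $\mu=\lambda$ and
\begin{equation}\label{eq:instance}
f_i(x)=\frac n2\,x^\top(H_i+\nu N_i)x+\frac\lambda2\|x\|^2+G_m(x).
\end{equation}
The term $\nu N_i$ has almost no effect on the optimization problem. Its role is to hide the low-order digits of $x^\top H_ix$.

\paragraph{A communication protocol.}
We analyze~\eqref{eq:instance} by giving each block to a separate player. In a \emph{protocol}, the players $(l,i)$ hold independent data $Y_{l,i}$ and announce elements of $\mathcal G$. The earlier announcements determine the next speaker, and each announcement is a function of the earlier ones and the speaker's data. A \emph{round with index $i$} consists of one announcement by each of $(1,i),\dots,(\ell,i)$.

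We use the usual \emph{rectangle property}~\cite{KN}. The event that a given sequence is announced has the form $\bigcap_{l,i}\{Y_{l,i}\in A_{l,i}\}$, because each announcement constrains only its speaker. Given that sequence, the data are still independent, and $Y_{l,i}$ has its original law conditioned on $A_{l,i}$.

Let
\[
\alpha=6^{-24},\qquad\eta=\alpha^5,\qquad J=\lfloor\eta^2np/B\rfloor .
\]
Consider an algorithm $\mathcal A$ with at most $(m-1)J\le d^3$ queries. By adding dummy queries, we may assume that it makes exactly $(m-1)J$. Algorithm~\ref{alg} simulates it. For fixed values of the seed, the vectors $a_j$ and the noises $\zeta_t$, the simulation is a protocol with $Y_{l,i}=U_{l,i}$.

\begin{algorithm}[!tbh]
\DontPrintSemicolon
\caption{Simulation of a zeroth-order algorithm $\mathcal A$}\label{alg}
\For{stage $j=1,\dots,m-1$}{
\For{each of the next $J$ queries $(i_t,x_t)$ of $\mathcal A$}{
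Orthogonalize $x_tx_t^\top$ against the earlier matrices $X_s$ with $i_s=i_t$, and normalize it in Frobenius norm to get $X_t$ (set $X_t=0$ if nothing remains).\;
Write $x_tx_t^\top=\sum c_sX_s$, summing over $s\le t$ with $i_s=i_t$ and $X_s\ne0$.\;
Each player $(l,i_t)$ announces $\rd\ip{H_{l,i_t}}{X_t}$.\;
Let $y_t$ be the sum of these announcements plus $\nu\zeta_t$, with a fresh $\zeta_t\sim\mathcal N(0,1)$.\;
Give $\mathcal A$ the answer $\frac n2\sum c_sy_s+\frac\lambda2\|x_t\|^2+G_j(x_t)$.\;
}
Compute $b_j$ by~\eqref{eq:b}, using $\ell np$ announcements.\;
}
Return the output of $\mathcal A$.\;
\end{algorithm}

The function $G_j$ depends only on $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$, so the simulation can evaluate it in stage $j$. Call a query point $x$ of stage $j$ \emph{premature} if $\|x\|\le3R$ and
\[
\ip{b_s}{x^\ell}>\tfrac12\ \text{ for some }s\ge j,\qquad\text{or}\qquad|\ip{a_s}{x^0}|>\tfrac12\ \text{ for some }s>j .
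\]
If $x$ is not premature, then $G_j(x)=G_m(x)$.

\section{Complexity Analysis}

We state the lower bound for general parameters, and then specialize it to three settings in which it is tight. Section~\ref{sec:outline} contains the proof.

\begin{theorem}\label{thm}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $d\ge100$, $L,\tau,\mu>0$ and $\epsilon\in(0,1/2]$,
\[
Q_\epsilon\ \ge\ c\,nd\left(1+\frac1{(\ln d)^{7/2}}\min\Big\{\sqrt{\frac L{n\mu}},\ \sqrt{\frac\tau{d\mu}},\ \Big(\frac dn\Big)^{1/5}\Big\}\right).
\]
\end{theorem}

The corollaries follow by combining Theorem~\ref{thm} with Proposition~\ref{prop}. In each of them, $d\ge100$ and $\epsilon\le1/2$.

\begin{corollary}[Minimax complexity]\label{cor1}
If $d\ge n\varrho^5$, then
\[
Q_\epsilon=\tilde\Theta\Big(nd+\sqrt{\frac{ndL}\mu\cdot\min\Big\{d,\frac{n\tau}L\Big\}}\Big).
\]
\end{corollary}

\begin{corollary}[Trace bound alone]\label{cor2}
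If $L=\tau$ and $d\ge n\max\{1,(\tau/(d\mu))^{5/2}\}$, then $Q_\epsilon=\tilde\Theta\big(n(d+\sqrt{d\tau/\mu})\big)$.
\end{corollary}

\begin{corollary}[Effective rank at least $d/n$]\label{cor3}
If $\tau/L\ge d/n$ and $d\ge n(L/(n\mu))^{5/2}$, then $Q_\epsilon=\tilde\Theta\big(d(n+\sqrt{nL/\mu})\big)$.
\end{corollary}

Some comments on these statements follow.
\begin{enumerate}
\item In Corollary~\ref{cor2}, it is optimal up to logarithms to evaluate all $n$ components at every query point. For example, let $L=\tau=nd\mu$ and $d=\lceil n^{7/2}\rceil$. Then~\eqref{eq:hope} would give $\tilde O(nd)$, while the complexity is $\tilde\Theta(n^{3/2}d)$.
\item In the range of Corollary~\ref{cor1}, low effective rank starts to help only below $d/n$. The threshold falls as components are added.
\item With $n=1$ and $\tau=dL$, Corollary~\ref{cor3} shows that the $d\sqrt{L/\mu}$ dependence in~\cite{ZT} is optimal up to logarithms among randomized algorithms, for $1\le L/\mu\le d^{2/5}$.
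\item Some condition on the dimension is necessary, because cutting-plane methods applied to the full sum depend only logarithmically on the conditioning~\cite{LSV}. We do not claim that the exponent $1/5$ is sharp. We have not optimized the constants, and the lower bound does not recover the factor $\ln(1/\epsilon)$.
\end{enumerate}

\subsection{Proof Outline}\label{sec:outline}

We deduce Theorem~\ref{thm} from five lemmas, which are proved in the Appendix. The first gives the additive term.

\begin{lemma}\label{lem:linear}
If $d\ge100$, then $Q_{1/2}>nd/10$.
\end{lemma}

The next two lemmas reduce the main term to a statement about the simulation.

\begin{lemma}\label{lem:instance}
There is an absolute constant $C_0\ge1$ such that the following holds with probability at least $0.99$. The instance~\eqref{eq:instance} satisfies Assumption~\ref{as} with $(L,\tau,\mu)=(C_0n,C_0d,\lambda)$, and every $\hat x$ satisfying~\eqref{eq:goal} with $\epsilon=1/2$ obeys
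\begin{equation}\label{eq:end}
\|\hat x\|\le3R\qquad\text{and}\qquad\ip{b_m}{\hat x^\ell}>\tfrac12 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sim}
The run of $\mathcal A$ on~\eqref{eq:instance} and its simulation can be coupled, with the same $U_l$ and $a_j$, so that with probability $1-o(1)$ either their outputs agree or the simulation contains a premature query.
\end{lemma}

The fourth lemma is a standard consequence of Gaussian isoperimetry. It says that a moderately conditioned Gaussian block is close to an unconditioned one.

\begin{lemma}\label{lem:couple}
Let $\pi$ be a probability measure with $\pi\le e^b\gamma$, and let $t>0$. There is a coupling of $U\sim\pi$ and $U'\sim\gamma$ such that $\|U-U'\|_F^2\le8(b+t)/p$ with probability at least $1-e^{-t}$.
\end{lemma}

The last lemma is the central estimate. A protocol of $J$ rounds cannot carry even a weak signal through the line.

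\begin{lemma}\label{lem:stage}
Suppose that each $Y_{l,i}$ contains a block $U_{l,i}\sim\gamma$. Fix $a\in\R^p$ with $\|a\|\le2$. Consider a protocol of $J$ rounds, possibly depending on $a$, whose transcript determines vectors $u_1,\dots,u_J$ of norm at most $3R$. Then
\[
\Prob\Big(\max_t|\ip{u_t}{U_\ell\cdots U_1a}|>\tfrac14\Big)=O(m^{-3/2}).
\]
\end{lemma}

We now prove the theorem. The first two steps show that, with probability $1-o(1)$, the simulation has no premature query and its output violates~\eqref{eq:end}.

\paragraph{Later links.}
Let $x$ be a query point of stage $j$, and let $s>j$. Then $a_s$ is independent of $(x,U_1,\dots,U_\ell)$. Condition on these variables, and suppose that $\|x\|\le3R$ and all $\|U_l\|\le3$. Both $\ip{a_s}{x^0}$ and $\ip{U_\ell\cdots U_1a_s}{x^\ell}$ are centered Gaussians with variance at most $9^{\ell+1}R^2/p\le9\sigma^2R^2$. By~\eqref{eq:small}, each exceeds $1/4$ in absolute value with probability at most $\exp(-\Omega(m^{3/2}\ln d))$.

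The same bound holds for the output and $s=m$, because the simulation never uses $a_m$. Take a union bound over $O(d^4)$ events and apply~\eqref{eq:round}. With probability $1-o(1)$, the output violates~\eqref{eq:end}, and a query of stage $j$ can be premature only through $b_j$.

\paragraph{The current link.}
Fix a stage $j$. Condition on the seed, all noises $\zeta_t$, and $a_1,\dots,a_{j-1}$. At most $2m\ell np$ announcements precede stage $j$, and they do not depend on $a_j$. Put $\bar B=2m\ell npB$. There are at most $e^{\bar B}$ such histories. So, except with probability $e^{-\bar B}$, the history that occurs has probability at least $e^{-2\bar B}$. Its rectangle then satisfies
\[
\sum_{l,i}\ln\frac1{\gamma(A_{l,i})}\le2\bar B .
\]

Given the history, apply Lemma~\ref{lem:couple} with $t=p$ to each block, independently of the other blocks and of $a_j$. We obtain independent pairs $(U_{l,i},U'_{l,i})$ with $U'_{l,i}\sim\gamma$. Except with overall probability $e^{-\Omega(p)}$, all $U_l$ and $U_l'$ have norm at most $3$, and
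\[
\sum_l\|U_l-U_l'\|_F^2\le\frac8p\,(2\bar B+\ell np)\le40\,m\ell nB .
\]
Let $\Delta=U_\ell\cdots U_1-U'_\ell\cdots U'_1$. On this event, telescoping gives $\|\Delta\|_F\le3^\ell\sum_l\|U_l-U_l'\|_F$. By the Cauchy--Schwarz inequality and~\eqref{eq:small},
\[
\frac{R^2\|\Delta\|_F^2}{p}\le40\,mB\sigma^2R^2\le920\,m^{-1/2}.
\]
Since $a_j$ is independent of $\Delta$, the Gaussian bound~\eqref{eq:G2} with $t=m^{1/8}$ gives $\|\Delta a_j\|\le1/(24R)$, except with probability $O(m^{-3/2})$.

Now condition on the history and on $a_j$, which has norm at most $2$ except with probability $e^{-p/2}$. The queries of stage $j$ form a protocol of $J$ rounds with data $Y_{l,i}=(U'_{l,i},U_{l,i})$. Apply Lemma~\ref{lem:stage} to the blocks $U'_{l,i}$, taking $u_t=x_t^\ell$ if $\|x_t\|\le3R$ and $u_t=0$ otherwise. On $\mathcal U$, and outside an event of probability $O(m^{-3/2})$, every query of stage $j$ with $\|x\|\le3R$ satisfies
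\[
\ip{b_j}{x^\ell}=\ip{b_j-U_\ell\cdots U_1a_j}{x^\ell}+\ip{\Delta a_j}{x^\ell}+\ip{U'_\ell\cdots U'_1a_j}{x^\ell}\le\tfrac18+\tfrac18+\tfrac14=\tfrac12 .
\]
The failure probabilities of all stages add up to $O(m^{-1/2})$.

\paragraph{Choice of parameters.}
By these two steps and Lemma~\ref{lem:sim}, the true output of $\mathcal A$ satisfies~\eqref{eq:end} with probability $o(1)$. By Lemma~\ref{lem:instance}, an algorithm that succeeds on every admissible instance with probability $2/3$ would satisfy~\eqref{eq:end} with probability at least $0.66$. Hence $Q_{1/2}>(m-1)J$ for the parameters $(C_0n,C_0d,\lambda)$.

Replacing $x$ by $\sqrt{\mu/\lambda}\,x$ multiplies all Hessians by $\mu/\lambda$ and preserves function values. The same lower bound therefore holds for $(L,\tau,\mu)$ whenever $C_0/\lambda\le\varrho^2$. Set
\[
\bar\varrho=\min\{\varrho,(d/n)^{1/5}\},\qquad m=\Big\lfloor\frac{\bar\varrho}{\sqrt{54000\,C_0}\,(\ln d)^{3/2}}\Big\rfloor .
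\]
If $m\le m_0$, the theorem follows from Lemma~\ref{lem:linear}. Otherwise $d\ge nm^5\ln d$, and $\ell\le\ln d$ gives $C_0/\lambda\le\varrho^2$. Also $J=\Omega(nd/\ln^2d)$, so
\[
Q_\epsilon\ge Q_{1/2}>(m-1)J=\Omega\big(nd\,\bar\varrho/(\ln d)^{7/2}\big).
\]
Together with Lemma~\ref{lem:linear}, this proves Theorem~\ref{thm}.\qed

\section{Conclusion}

For ridge-regularized convex finite sums with $d\ge\max\{100,n\varrho^5\}$, we determined the zeroth-order complexity under joint norm and trace bounds, up to logarithmic factors. In the worst case, an algorithm can have the saving from variance reduction or the saving from a small trace, but not their product. Our argument does not settle the range $d<n\varrho^5$ or the exact dependence on the accuracy. It would also be useful to identify conditions relating the components under which the two savings do combine.

\appendix
\section{Technical Proofs}

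We use the following Gaussian estimates. Let an $s\times s'$ matrix, $s\ge s'$, have independent $\mathcal N(0,1/p)$ entries. By~\cite[Theorem II.13]{DS}, each of the bounds
\begin{equation}\label{eq:G1}
\sigma_{\max}\le\frac{\sqrt s+\sqrt{s'}+t}{\sqrt p},\qquad\sigma_{\min}\ge\frac{\sqrt s-\sqrt{s'}-t}{\sqrt p}
\end{equation}
on its singular values fails with probability at most $e^{-t^2/2}$. In particular, $\Prob(\|U_l\|>3)\le e^{-p/2}$, and $(\E\|U_l\|^8)^{1/8}\le3$ for large $p$. For $a\sim\mathcal N(0,I_p/p)$ and a fixed matrix $\Delta$, concentration of Lipschitz functions~\cite{Ledoux} gives
\begin{equation}\label{eq:G2}
\Prob\big(\|\Delta a\|>(1+t)\|\Delta\|_F/\sqrt p\big)\le e^{-t^2/2},\qquad\Prob(\|a\|>2)\le e^{-p/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop}}

First suppose that derivatives are exact. Katyusha reaches expected relative error $\epsilon/12$ with $O((n+\sqrt{nL/\mu})\ln(1/\epsilon))$ component gradients~\cite[Theorem 2.1]{AZ}.

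For the second method we use the accelerated random search of~\cite{NS}, with a step size based on the trace as in~\cite{YYFL}. Let $M=\mu I+\frac1n\sum_iM_i$ and $\Lambda=\tau+d\mu\ge\tr M$. For $u$ uniform on the unit sphere, the estimator $\mathsf g=d\ip{\nabla F(y)}uu$ is unbiased and satisfies $\E\|\mathsf g\|^2=d\|\nabla F(y)\|^2$. Moreover,
\[
\E\,\mathsf g^\top M\mathsf g=\frac d{d+2}\Big(\|\nabla F(y)\|^2\tr M+2\nabla F(y)^\top M\nabla F(y)\Big)\le3\Lambda\|\nabla F(y)\|^2 .
\]
With $\theta=\sqrt{\mu/(3d\Lambda)}$, start from $x=z=0$ and iterate
\[
y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\frac{\mathsf g}{3\Lambda},\qquad z^+=(1-\theta)z+\theta y-\frac\theta\mu\mathsf g .
\]
Then $\E F(x^+)\le F(y)-\|\nabla F(y)\|^2/(6\Lambda)$. Let $x^*$ minimize $F$. Since $\theta(z-y)=y-x$,
\begin{align*}
\tfrac\mu2\E\|z^+-x^*\|^2\le{}&(1-\theta)\Big(\tfrac\mu2\|z-x^*\|^2+\ip{\nabla F(y)}{x-y}\Big)\\
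&+\theta\Big(\tfrac\mu2\|y-x^*\|^2+\ip{\nabla F(y)}{x^*-y}\Big)+\frac{\|\nabla F(y)\|^2}{6\Lambda}.
\end{align*}
Add the two inequalities and use strong convexity. The quantity $F(x)-F^*+\frac\mu2\|z-x^*\|^2$ contracts in expectation by $1-\theta$, and it starts at no more than $2(F(0)-F^*)$. So $O((d+\sqrt{d\tau/\mu})\ln(1/\epsilon))$ iterations give expected relative error $\epsilon/12$.

By Markov's inequality, each exact method has relative error at most $\epsilon/4$ with probability at least $2/3$. Now use forward differences with radius $\beta$. A component gradient costs $d+1$ queries, a directional derivative of the sum costs $2n$, and each estimator changes by at most $dL\beta$.

For fixed random choices, each step is Lipschitz in the state and in these errors. The output therefore moves by at most $C\beta$, where $C$ depends only on $n,d,L,\tau,\mu,\epsilon$. The function $\sqrt{F-F^*}$ is $\sqrt{(L+\mu)/2}$-Lipschitz, and $F(0)-F^*\ge1$. A sufficiently small $\beta$ thus gives~\eqref{eq:goal}.\qed

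\subsection{Proof of Lemma~\ref{lem:linear}}

Let $f_i(x)=\ip{c_i}x$ with independent $c_i\sim\mathcal N(0,4n\mu I_d)$, and let $\bar c=\frac1n\sum_ic_i$. Then $x^*=-\bar c/\mu$. By Chebyshev's inequality, $\|\bar c\|^2\ge2\mu d$ with probability at least $1-8/d\ge0.92$. On this event Assumption~\ref{as} holds.

Consider an algorithm with $Q\le nd/10$ queries, and let $P_i$ project onto the span of its queries to $f_i$. Given the seed and the answers, $\bar c$ is Gaussian with covariance
\[
\frac{4\mu}n\sum_i(I-P_i)\preceq4\mu I .
\]
The trace of this covariance is at least $4\mu(d-Q/n)$. So the conditional mean has expected squared norm at most $4\mu Q/n$. For $u=\hat x/\|\hat x\|$, with $u=0$ if $\hat x=0$, we get $\E\ip u{\bar c}^2\le4\mu(Q/n+1)$.

Success means $\|\hat x-x^*\|^2\le\frac12\|x^*\|^2$, which implies $\ip u{\bar c}^2\ge\frac12\|\bar c\|^2$. By Markov's inequality, success and $\|\bar c\|^2\ge2\mu d$ occur together with probability at most $4(Q/n+1)/d\le0.44$. This is less than $\frac23\cdot0.92$.\qed

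\subsection{Proof of Lemma~\ref{lem:instance}}

Let $W_0=[a_1,\dots,a_m]$ and $W_l=U_lW_{l-1}$. Apply~\eqref{eq:G1} with $t=\sqrt m$ to $W_0$, and to the restriction of each $U_l$ to the range of $W_{l-1}$. Since $2\sqrt{m/p}\le1/(2\ell+2)$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:W}
\text{all singular values of }W_0,\dots,W_\ell\text{ lie in }[1/2,2].
\end{equation}
With probability $1-o(1)$, the event $\mathcal U$ also holds, and so does $\max_i\|N_i\|_F\le d^2$ by Markov's inequality. We work on these events.

\paragraph{Convexity and smoothness.}
We have $n\nu\|N_i\|_F\le d^{-3}\le\lambda$. So the quadratic form $\frac{n\nu}2x^\top N_ix+\frac\lambda2\|x\|^2$ has Hessian between $0$ and $2\lambda I$.

By~\eqref{eq:W} and~\eqref{eq:round}, $\|[b_1,\dots,b_m]\|\le3$. Hence $g_m$ is convex and $25$-smooth. It vanishes near the origin, so $\|\nabla g_m(x)\|\le25\|x\|$ and $0\le g_m(x)\le13\|x\|^2$. On the shell $2R\le\|x\|\le3R$, the gradient and Hessian of $\chi(\|x\|/R)$ have norms $O(1/R)$ and $O(1/R^2)$. The Hessian of $\chi(\|x\|/R)g_m(x)$ is therefore bounded almost everywhere on the shell by an absolute constant, which we take as $C_1\ge1$. Off the shell it lies between $0$ and $25I$.

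The Hessian of $C_1(\|x\|-R)_+^2$ lies between $0$ and $2C_1I$, and is at least $C_1I$ when $\|x\|\ge2R$. Thus $G_m$ has a Lipschitz gradient and $0\preceq\nabla^2G_m\preceq(25+3C_1)I$ almost everywhere. It follows that $f_i$ is convex and satisfies the first item of Assumption~\ref{as} with
\[
M_i=nH_i+(27+3C_1)I .
\]
Since $q(x)\le8\|x\|^2$, we have $\|H_i\|\le16$, and so $\tr H_i\le16d/n$. The second item holds with $C_0=43+3C_1$.

\paragraph{A point with a low value.}
Let $Z=20m\ell$. Define $\bar x$ by
\[
\bar x^\ell=ZW_\ell(W_\ell^\top W_\ell)^{-1}\mathbf 1,\qquad\bar x^{l-1}=U_l^\top\bar x^l,
\]
with all remaining coordinates zero. Then $q(\bar x)=0$ and $W_l^\top\bar x^l=Z\mathbf 1$ for every $l$. If $P_l$ projects onto the range of $W_l$, then~\eqref{eq:W} gives $\|P_l\bar x^l\|^2\le4Z^2m$.

For the next estimate, condition only on $W=(W_0,\dots,W_\ell)$ satisfying~\eqref{eq:W}. The matrices $U_l(I-P_{l-1})$ are then independent, each distributed as a fresh Gaussian matrix times $I-P_{l-1}$. The vector $\bar x^l$ depends only on $W$ and on those of these matrices with index greater than $l$. Hence
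\[
\E\big[\|\bar x^{l-1}\|^2\mid W\big]\le4Z^2m+\E\big[\|\bar x^l\|^2\mid W\big].
\]
Summing gives $\E[\|\bar x\|^2\mid W]\le2Z^2m(\ell+1)(\ell+2)\le6Z^2m\ell^2$. Since $R^2=900Z^2m\ell^2$, we have $\|\bar x\|\le R$ except with probability $1/150$.

In that case~\eqref{eq:round} gives $\ip{b_s}{\bar x^\ell}-\ip{a_{s+1}}{\bar x^0}\le1$ for all $s<m$, so $g_m(\bar x)=0$. Therefore
\[
F^*\le F(\bar x)\le-Z+\tfrac32\lambda R^2=-10m\ell .
\]
As $F(0)=0$, the third item of Assumption~\ref{as} holds. Moreover,~\eqref{eq:goal} with $\epsilon=1/2$ forces $F(\hat x)\le-5m\ell$.

\paragraph{Points that violate~\eqref{eq:end}.}
If $\|x\|\ge2R$, then $F(x)\ge\|x\|^2/4-2\|x\|\ge0$. Suppose that $\|x\|\le2R$ and $\ip{b_m}{x^\ell}\le1/2$. We have the identity
\[
\ip{a_1}{x^0}=\sum_{j=1}^m\big(\ip{a_j}{x^0}-\ip{b_j}{x^\ell}\big)+\sum_{j=1}^{m-1}\big(\ip{b_j}{x^\ell}-\ip{a_{j+1}}{x^0}\big)+\ip{b_m}{x^\ell}.
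\]
By~\eqref{eq:round} and telescoping over the layers, the first sum is at most
\[
\frac m8+\sum_{l=1}^\ell\ip{W_{l-1}\mathbf 1}{x^{l-1}-U_l^\top x^l}\le\frac m8+2m\ell+q(x).
\]
Since $t\le\frac12(t-1)_+^2+\frac32$, the second sum is at most $g_m(x)+\frac32(m-1)$. So $\ip{a_1}{x^0}\le q(x)+g_m(x)+4m\ell$, and $F(x)\ge-4m\ell$. In both cases~\eqref{eq:goal} fails. The total exceptional probability is $1/150+o(1)\le0.01$.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Condition on the seed and on all $U_l$ and $a_j$, with $\mathcal U$ holding. In the true run, define $X_t$ as in Algorithm~\ref{alg}, and put $y_t=\ip{H_{i_t}+\nu N_{i_t}}{X_t}$. The true answer is given by the formula of Algorithm~\ref{alg} with $G_m$ in place of $G_j$.

The pair $(i_t,X_t)$ is determined by the earlier $y_s$, and $X_t$ is orthogonal to all matrices against which $N_{i_t}$ has been measured. So if $X_t\ne0$, the conditional law of $y_t$ is $\mathcal N(\ip{H_{i_t}}{X_t},\nu^2)$. If $X_t=0$, the value $y_t$ is never used.

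On $\mathcal U$ we have $|\ip{H_{l,i}}{X_t}|\le16\sqrt k\le d^2$. Given the same past, the simulated $y_t$ is thus Gaussian with the same variance, and its mean is shifted by at most $\ell d^{-20}$. The total variation distance is at most $\ell d^{-20}/\nu\le d^{-13}$.

Couple the two runs step by step. Unless one of these couplings fails or a premature query occurs, all answers agree, and so do the outputs. There are at most $d^3$ steps, so some coupling fails with probability at most $d^{-10}$.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}

Let $r=\sqrt{8(b+t)/p}$. For a closed set $S$, let $S^r$ be its closed $r$-neighborhood in Frobenius norm. Gaussian isoperimetry~\cite{Ledoux} states that $\gamma(S^r)\ge\Phi(\Phi^{-1}(\gamma(S))+r\sqrt p)$, where $\Phi$ is the standard normal distribution function.

If $\pi(S)\ge e^{-t}$, then $\gamma(S)\ge e^{-b-t}$, and so $\Phi^{-1}(\gamma(S))\ge-\sqrt{2(b+t)}$. This gives $\gamma(S^r)\ge1-e^{-t}$. Consequently $\pi(S)\le\gamma(S^r)+e^{-t}$ for every closed $S$. By Strassen's theorem~\cite{Strassen}, this condition yields a coupling with $\Prob(\|U-U'\|_F>r)\le e^{-t}$.\qed

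\subsection{Proof of Lemma~\ref{lem:stage}}

Let $\Pi$ be the transcript and $h=\lfloor\eta p/B\rfloor$. Call $i\in[n]$ \emph{heavy} if more than $h$ rounds have index $i$, and \emph{light} otherwise. There are at most $J/(h+1)\le\eta n$ heavy indices. Let $P$ be the coordinate projection of $\R^p$ onto the heavy blocks. It is determined by $\Pi$.

The idea is that light players pass on little of the signal, while the heavy players are too few to pass it through two consecutive layers.

\paragraph{Step 1: Gaussian substitutes.}
Let $A_{l,i}$ be the set of values of $Y_{l,i}$ consistent with the first $h$ announcements of player $(l,i)$ in $\Pi$, or with all of them if there are fewer. Write $\Prob(A)$ for the prior probability of such a set. The law of $U_{l,i}$ given $Y_{l,i}\in A$ is at most $\gamma/\Prob(A)$. For each of the finitely many possible sets $A$, fix the coupling of Lemma~\ref{lem:couple} with $t=\eta p$.

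Sample $\xi_{l,i}$ given $U_{l,i}$ from the coupling for $A_{l,i}$, using independent randomness attached to that player. Put
\[
\xi_l=[\xi_{l,1},\dots,\xi_{l,n}],\qquad D_l=U_l-\xi_l,\qquad D_{l,i}=U_{l,i}-\xi_{l,i}.
\]
By the rectangle property:
\begin{itemize}
\item[(a)] Given $\Pi$, the pairs $(Y_{l,i},\xi_{l,i})$ are independent, and $\xi_{l,i}\sim\gamma$ for light $i$.
\end{itemize}
We also claim:
\begin{itemize}
\item[(b)] Fix $l$, and for each $i$ fix a choice $V_i\in\{U_{l,i},\xi_{l,i}\}$. Given the data $Y_{s,i}$ of all layers $s\ne l$, the blocks $V_1,\dots,V_n$ are independent with law $\gamma$.
\end{itemize}

To prove (b), fix the data of the other layers, and let $\mathcal F_t$ be generated by the first $t$ rounds. Take bounded measurable functions $\varphi_i$. If $V_i=\xi_{l,i}$ and at most $h$ of the first $t$ rounds have index $i$, put $S_i(t)=\int\varphi_i\,d\gamma$. In all other cases put $S_i(t)=\E[\varphi_i(V_i)\mid\mathcal F_t]$.

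After exactly $h$ rounds with index $i$, the set $A_{l,i}$ is determined and $Y_{l,i}$ is conditioned on exactly this set. So the two formulas agree at that moment, and $S_i$ is a martingale. By the rectangle property, $S_i$ changes only in rounds with index $i$. The index of a round is determined by the past, so $\prod_iS_i(t)$ is also a martingale. It starts at $\prod_i\int\varphi_i\,d\gamma$, and by (a) it ends at $\E[\prod_i\varphi_i(V_i)\mid\mathcal F_J]$. This proves (b).

\paragraph{Step 2: A good event.}
Put $\delta=5\sqrt\eta$, so that $7\delta\le\alpha^2$. Let $\mathcal E_l$ be the event
\[
\|U_l\|\le3,\qquad\|\xi_l\|\le3,\qquad\max_i\|D_{l,i}\|_F\le\delta,\qquad\|P\xi_lP\|\le\delta,
\]
and let $\mathcal E=\bigcap_l\mathcal E_l$. By (b), $\xi_l$ has the same law as $U_l$. The first two conditions therefore fail with probability at most $e^{-p/2}$ each.

For the third, fix the data of all players except $(l,i)$. The possible sets $A_{l,i}$ then partition this player's data space into at most $e^{hB}\le e^{\eta p}$ parts. Except with probability $e^{-\eta p}$, the part that occurs has probability at least $e^{-2\eta p}$. Given such a part, Lemma~\ref{lem:couple} yields $\|D_{l,i}\|_F^2\le24\eta$, except with probability $e^{-\eta p}$.

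For the fourth, apply~\eqref{eq:G1} with $t=2\sqrt{\eta p}$ to every principal submatrix of $\xi_l$ formed by at most $\eta n$ blocks. All of them have norm at most $4\sqrt\eta$, except with probability $2^ne^{-2\eta p}\le e^{-\eta p}$. Here we used $k\ge1/\eta$, which holds for large $m$. Altogether,
\begin{equation}\label{eq:good}
\Prob(\mathcal E^c)\le\ell(2n+3)e^{-\eta p}\le p^{-2}.
\end{equation}
For a random vector $X$, write $\|X\|_*=(\E[\|X\|^21_{\mathcal E}])^{1/2}$.

\paragraph{Step 3: Splitting the signal.}
Define
\[
K_l=U_l-\xi_l(I-P)=D_l+\xi_lP,\qquad w^l=U_l\cdots U_1a,\qquad z^l=K_l\cdots K_1a,
\]
with $w^0=z^0=a$. On $\mathcal E_l$ we have $\|K_l\|\le6$. By induction,
\begin{equation}\label{eq:v}
v^l:=w^l-z^l=\sum_{s=1}^lK_l\cdots K_{s+1}\,\xi_s(I-P)\,w^{s-1}.
\end{equation}
Condition on $\Pi$ and on the data and substitutes of all layers other than $s$. By (a), the $s$-th term of~\eqref{eq:v} is a centered Gaussian vector. The event $\bigcap_{s'\ne s}\mathcal E_{s'}$ is determined by the conditioning, and on it the covariance of this term is at most $36^\ell p^{-1}I$. We draw two consequences.

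First, let $\Gamma$ be a matrix determined by $\Pi$ and layer $l$, with $\|\Gamma\|_F^2\le n$ on $\mathcal E_l$. Applying the triangle inequality to~\eqref{eq:v} gives
\begin{equation}\label{eq:noise}
\|\Gamma v^{l-1}\|_*\le\ell\,6^\ell\sqrt{n/p}=\sigma .
\end{equation}
Second, each $u_t$ is determined by $\Pi$. The Gaussian tail bound, $J\le d^2$ and~\eqref{eq:small} give
\begin{equation}\label{eq:tail}
\Prob\Big(\mathcal E,\ \max_t|\ip{u_t}{v^\ell}|>\tfrac18\Big)\le2J\ell\exp\Big(-\frac1{1152\,\sigma^2R^2}\Big)=O(m^{-3/2}).
\end{equation}

\paragraph{Step 4: Contraction.}
It remains to show that $z^\ell$ is short. The vector $w^{l-1}$ is a function of the data of layers below $l$. By (b), for $i\ne i'$ and any choices of $V_i$ and $V_{i'}$,
\[
\E\ip{V_iw_i^{l-1}}{V_{i'}w_{i'}^{l-1}}=0 .
\]
Let $\hat D_l$ be the block-diagonal matrix with blocks $D_{l,1},\dots,D_{l,n}$. Expanding $D_{l,i}=U_{l,i}-\xi_{l,i}$ in the cross terms, we obtain
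\begin{equation}\label{eq:orth}
\E\|D_lw^{l-1}\|^2=\sum_i\E\|D_{l,i}w_i^{l-1}\|^2=\E\|\hat D_lw^{l-1}\|^2 .
\end{equation}
We always have $\|\hat D_l\|\le\|U_l\|+\|\xi_l\|$. By H\"older's inequality and~\eqref{eq:good},
\[
\big(\E[\|\hat D_lw^{l-1}\|^21_{\mathcal E^c}]\big)^{1/2}
\le\Prob(\mathcal E^c)^{1/4}\big(\E\|\hat D_l\|^8\big)^{1/8}\big(\E\|w^{l-1}\|^8\big)^{1/8}
\le\frac{4\cdot3^\ell}{\sqrt p}\le\sigma .
\]
On $\mathcal E_l$ we have $\|\hat D_l\|\le\delta$ and $\|D_l\|_F^2=\|\hat D_l\|_F^2\le n$. Using~\eqref{eq:noise} for $D_l$, then~\eqref{eq:orth}, and then~\eqref{eq:noise} for $\hat D_l$, we get
\begin{equation}\label{eq:light}
\|D_lz^{l-1}\|_*\le\|D_lw^{l-1}\|_*+\sigma\le\|\hat D_lw^{l-1}\|_*+2\sigma\le\delta\|z^{l-1}\|_*+3\sigma .
\end{equation}

For $l\ge2$, expanding two layers gives
\[
z^l=D_lz^{l-1}+\xi_l\big(PD_{l-1}z^{l-2}+P\xi_{l-1}Pz^{l-2}\big).
\]
By~\eqref{eq:light} and the definition of $\mathcal E$,
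\[
\|z^l\|_*\le\delta\|z^{l-1}\|_*+6\delta\|z^{l-2}\|_*+12\sigma .
\]
We have $\|z^0\|_*\le2$, $\|z^1\|_*\le12$ and $7\delta\le\alpha^2$. Induction yields $\|z^l\|_*\le12\alpha^{l-1}+24\sigma$ for all $l$. Since $\alpha^{\ell-1}\le m^{-3}$, Markov's inequality and~\eqref{eq:small} give
\[
\Prob\Big(\mathcal E,\ \|z^\ell\|>\frac1{24R}\Big)=O\big(R^2m^{-6}+\sigma^2R^2\big)=O(m^{-3/2}).
\]
Outside this event, the event in~\eqref{eq:tail} and $\mathcal E^c$, every $t$ satisfies
\[
|\ip{u_t}{w^\ell}|\le3R\|z^\ell\|+|\ip{u_t}{v^\ell}|\le\tfrac14 .
\]
This proves the lemma.\qed

\end{document}
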